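\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{statement}{Statement}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}

\title{Line Segment Inspection with Two Drones Is NP-Hard\\
on a Polynomial-Size Integer Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drones that inspect a row of pipes must return to a base station whenever their batteries run low. We study the problem of covering segments on a line with two such drones so as to minimize the makespan. D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura reduced a partition problem to it, but their construction needs exponentially large numbers when it is written with rational coordinates. This leaves room for a pseudo-polynomial algorithm like the one for two-machine scheduling. We prove that none exists unless P${}={}$NP. Under polynomial-time Turing reductions, the problem with exact Euclidean distances is NP-hard even when the coordinates, the range and the deadline are integers written in unary. The same holds for the digitized problem, in which all waypoints are listed in the input. We also show how far this lower bound extends. Let $N$ bound the input numbers, and let $\gamma$ be the fraction of the range left after a round trip to the line. Hardness persists for $\gamma\ge N^{-\varepsilon}$, for every fixed $\varepsilon>0$, whereas every instance can be decided in time $N^{O(\gamma^{-1/2}\log N)}$.
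\end{abstract}

\section{Introduction}

Pipelines, power cables and the receiver tubes of solar plants are laid out in long straight rows, and they are increasingly inspected from the air. One battery seldom suffices for a whole row. The work is therefore split into tours of bounded length from a base station, and the tours are shared among the available drones. The inspection ends when the busiest drone finishes. This time is the \emph{makespan}.

For segments on one line and a single drone, Bereg et al.~\cite{bereg} found an optimal set of tours by dynamic programming. D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura~\cite{source} studied two drones. They gave a reduction from a partition problem and a greedy approximation. They also gave a mixed-integer program for a \emph{digitized} version, in which tours enter and leave the line at equally spaced waypoints.

Their hardness theorem is stated as strong NP-hardness, on the basis of Wojtczak's result for partitioning rational numbers~\cite{wojtczak}. For two reasons, the argument does not apply to an inspection site described on a grid of moderate size. First, Wojtczak's result relies on many different denominators, and partition is easy when there is a small common denominator. Second, the segments constructed in~\cite{source} accumulate geometrically at the limit of the drones' reach. As we show in Remark~\ref{rem:source}, any rational instance of that shape has an exponentially large numerator or denominator. Thus the reduction excludes neither a pseudo-polynomial algorithm nor a polynomial algorithm for the digitized version.

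Such an algorithm looks plausible. The targets are ordered along a line and there are only two loads to balance. If tour lengths were small integers, a dynamic program indexed by a waypoint and the load of one drone would solve the digitized version.

In this paper we prove that, with Euclidean lengths, there is no such algorithm unless P${}={}$NP. Let $L$ be the range, $h$ the distance from the base to the line, $\gamma=1-2h/L$, and $N$ a bound on the numbers in the input.
\begin{itemize}
\item The two-drone problem and its digitized version are NP-hard under polynomial-time Turing reductions when all data are integers written in unary. This remains true when $\gamma\ge N^{-\varepsilon}$, for any fixed $\varepsilon>0$ (Theorem~\ref{thm:main}).
\item Both decision problems can be solved in time $N^{O(\gamma^{-1/2}\log N)}$ (Theorem~\ref{thm:alg}). Hence, under the Exponential Time Hypothesis (ETH), the bound $N^{-\varepsilon}$ cannot be replaced by any function $N^{-o(1)}$.
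\end{itemize}

Since the coordinates are too short to hold the numbers of a hard Subset Sum instance, we store those numbers in the low-order digits of sums of distances. We first show that signed sums of polynomially many distances reach every scale in an exponentially wide range. We then arrange the segments so that a whole sum is switched by one binary choice. The existence proof for the sums is not constructive, so the reduction uses the drone problem itself to find them, one scale at a time.

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:prob} fixes the definitions. The lower bound is proved in Section~\ref{sec:hard} and the algorithm is given in Section~\ref{sec:alg}. Section~\ref{sec:concl} lists open questions.

\section{Related Work}\label{sec:rw}

Campbell et al.~\cite{campbell} studied drones that may enter and leave a required line at any point, and handled this freedom by digitization. In the plane their problem contains the Euclidean traveling salesman problem. On a single line this source of hardness disappears~\cite{bereg}, and the difficulty identified in~\cite{source} is that of balancing two loads. For integer job lengths, balancing two loads is NP-hard but solvable in pseudo-polynomial time~\cite{gj}.

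Loads in our problem are sums of square roots. Comparing two such sums exactly is not known to take polynomial time, although Balaji and Datta~\cite{balaji} showed that the unary case is in P/poly. Our lower bound does not rest on the difficulty of this comparison: polynomially many digits suffice for every comparison that the reduction needs.

Qian and Wang~\cite{qian} obtained small signed sums of square roots by cancelling the first terms of a Taylor expansion, and we use the same idea. Steinerberger~\cite{stein}, Iyer~\cite{iyer} and Korsky~\cite{korsky} studied approximation modulo one by sums of a fixed number of roots. Iyer also combines sums of geometrically decreasing size greedily, as we do in Lemma~\ref{lem:tune}. In our setting the number of terms grows, the radicands must have the form $x^2+h^2$ for one common $h$, and the coefficients must lie in $\{-1,0,1\}$.

Cancelling Taylor terms with such coefficients is the Prouhet--Tarry--Escott problem. Small solutions exist by a pigeonhole argument that goes back to Bloch and P\'olya~\cite{bloch}; see also~\cite{bek}. Hua~\cite{hua} gave solutions of prescribed exact order with few terms. We need control of the order together with a polynomial bound on the entries, and we prove a suitable version below. Gandikota, Ghazi and Grigorescu~\cite{ggg} used Prouhet--Tarry--Escott solutions in a hardness proof for Reed--Solomon decoding, where the size of explicit solutions limits the result. We avoid explicit solutions by building the required objects inductively with the oracle. A similar inductive pattern appears in the work of Impagliazzo and Wigderson~\cite{iw} on derandomization.

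\section{Problems Statement}\label{sec:prob}

Let $\alpha$ be a finite union of disjoint closed segments of positive length on the $x$-axis. A \emph{gap} is a bounded component of its complement in the axis. The base is $B=(0,h)$ with $h>0$, and
\[
s(x)=\sqrt{x^2+h^2}
\]
is the distance from $B$ to the point $x$ of the axis. The \emph{tour} $[a,b]$ flies from $B$ to $a$, then to $b\ge a$, and back to $B$. Its \emph{span} is $b-a$ and its length is
\[
\ell([a,b])=s(a)+(b-a)+s(b).
\]
No closed route through $B$, $a$ and $b$ is shorter, so other routes need not be considered. Since $|s'|<1$, the length is strictly increasing under inclusion of intervals.

A \emph{solution} gives each of two drones finitely many tours of length at most $L$, which together cover $\alpha$. The \emph{load} of a drone is the total length of its tours. The makespan is the larger load, and $\OPT$ denotes its minimum. We use the decision form of the problem in~\cite{source}.

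\begin{problem}[$2$-Min-Makespan]\label{prob:cont}
Given $\alpha$, $h$, $L$ and a deadline $T$, decide whether there is a solution of makespan at most $T$.
\end{problem}

\begin{problem}[Digitized $2$-Min-Makespan]\label{prob:dig}
Decide the same question for integer data, when every tour must begin and end at integer points of $\alpha$, called waypoints.
\end{problem}

Problem~\ref{prob:dig} corresponds to the mixed-integer program of \cite[Section~6]{source} with two drones and unit spacing. The \emph{magnitude} of a rational instance is the least integer $N\ge2$ that bounds the absolute values of all its numerators and denominators. An integer instance has at most $2N+1$ waypoints, so listing them increases a unary input only polynomially. The \emph{slack} of an instance is $\gamma=1-2h/L$. We assume $\gamma>0$, as otherwise no segment can be covered.

A solution is \emph{trimmed} if its tours $[a_i,b_i]$ have their endpoints in $\alpha$ and satisfy $a_1<b_1\le a_2<b_2\le\cdots$. In a trimmed solution each interval $(b_i,a_{i+1})$ is either empty or a gap.

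\begin{remark}\label{rem:trim}
Every solution can be trimmed without increasing either load or the number of tours. Discard redundant tours one at a time and sort the remaining ones. Replace each $a_{i+1}$ by $\max(a_{i+1},b_i)$, and then shrink each tour to the convex hull of its intersection with $\alpha$. A digitized solution stays digitized.
\end{remark}

\section{NP-Hardness}\label{sec:hard}

We reduce from Subset Sum, which is NP-complete~\cite{gj}: given nonnegative integers $w_1,\dots,w_n$ and $w$, decide whether some of the $w_k$ add up to $w$. By padding with zeros we may assume that $n\ge2$ and that all these numbers are less than $2^n$.

\subsection{Signed Sums of Distances}

A nonzero polynomial is \emph{ternary} if its coefficients lie in $\{-1,0,1\}$. The \emph{order} of a polynomial $P=\sum_i p_iX^i$ is the multiplicity of $1$ as a root. We write $P_{[j]}=\sum_i p_i\binom ij$ for its coefficient of $(X-1)^j$. If $P$ has order at least $R$, then $\sum_i p_if(i)=0$ for every polynomial $f$ of degree less than $R$. The first lemma is the classical pigeonhole bound.

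\begin{lemma}\label{lem:pigeon}
For every integer $R\ge10$ there is a ternary polynomial with constant term $1$, degree less than $R^3$ and order at least $R$.
\end{lemma}

\begin{proof}
There are $2^{R^3}$ polynomials $P$ of degree less than $R^3$ with coefficients in $\{0,1\}$. The vector $(P_{[0]},\dots,P_{[R-1]})$ takes at most $(R^3+1)^{R^2}<2^{R^3}$ values. Subtract two polynomials with the same vector, divide by a power of $X$, and change the sign if necessary.
\end{proof}

A very high order would give a sum that is too small for our purpose, so we also need to bound the order from above.

\begin{lemma}\label{lem:order}
There is an integer $r_0$ such that, for every integer $r\ge r_0$, some ternary polynomial of degree at most $r^{320}$ has order between $r$ and $1.01r$.
\end{lemma}

\begin{proof}
Let $R=\lfloor1.01r\rfloor+1$ and $t=R^{300}$. Take $Q$ from Lemma~\ref{lem:pigeon}, of degree $d<R^3$. For $\theta\in[0,1]^R$ put
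\[
v_\theta=\sum_{j=0}^{R-1}\theta_j\Big(\frac{X^t-1}{2}\Big)^j .
\]
This real polynomial has degree less than $R^{301}$ and coefficients of absolute value at most $R$. Write $v_\theta=Qf+g$ with $\deg g<d$, and let $u_\theta=Q\lfloor f\rfloor+\lfloor g\rfloor$, where the rounding is coefficientwise. With braces denoting fractional parts,
\[
v_\theta-u_\theta=Q\{f\}+\{g\}.
\]
Thus $u_\theta$ is an integer polynomial of degree less than $R^{301}$ with coefficients of absolute value at most $2R^3$. Moreover,
\begin{equation}\label{eq:round}
0\le (v_\theta-u_\theta)_{[j]}=\{g\}_{[j]}<R^{3(j+1)}\qquad(0\le j<R).
\end{equation}

Restrict $\theta_j$ to the multiples of $R^{3(j+1)}(2/t)^j$ in $[0,1]$. There are at least $R^{296j-3}$ of these, so at least $R^{148R(R-1)-3R}$ vectors $\theta$ remain. Now $(v_\theta)_{[j]}$ equals $\theta_j(t/2)^j$ plus a function of $\theta_0,\dots,\theta_{j-1}$. If $\theta$ and $\theta'$ first differ at index $j$, then \eqref{eq:round} gives $(u_\theta)_{[j]}\ne(u_{\theta'})_{[j]}$. Hence $u_\theta-u_{\theta'}$ is nonzero and has order at most $R-1\le1.01r$.

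On the other hand, $|(u_\theta)_{[j]}|\le2R^3R^{301(j+1)}$. The vector of the first $r$ of these integers therefore takes at most $R^{4r+150.5r(r+1)}$ values. Since $148\cdot1.01^2>150.5$, for large $r$ two different $\theta,\theta'$ give the same vector. Then $u=u_\theta-u_{\theta'}$ has order between $r$ and $1.01r$.

It remains to make the coefficients ternary. Write $u$ as a sum of $K\le4R^{304}$ monomials $\pm X^i$, with repetitions. Replace them one at a time by $\pm X^i(1-Q(X^e))$, choosing $e\ge1$ so that no exponent from an earlier replacement is used again. At most $Kd$ exponents have been used, and each excludes at most $d$ values of $e$. So we can take $e\le Kd^2+1$. The result is congruent to $u$ modulo $(X-1)^R$ and therefore has the same order. It is ternary, and its degree is at most $5R^{313}\le r^{320}$ for large $r$.
\end{proof}

Define $\varphi(x)=s(x+2)-s(x)$. We now show that signed sums of values of $\varphi$ on an arithmetic progression reach every scale in an exponentially wide range.

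\begin{proposition}\label{prop:scales}
There is an integer $c\ge14$ such that the following holds for every sufficiently large integer $C$. Let $n\ge2$, $q=n^C$ and $h=q^{24}$. Suppose that
\[
q^4/2\le\tau\le q^4,\qquad 1\le\xi\le q^8-q\tau,\qquad 2^{-3n}q^{-c}\le y\le q^{-c}.
\]
Then there is $p\in\{-1,0,1\}^q$ with
\[
y\le\sum_{i=0}^{q-1}p_i\,\varphi(\xi+i\tau)\le1.1y .
\]
\end{proposition}

\begin{proof}
Let $c=20\max(r_0,2400)$ and $\kappa=q^{0.01}$. Put $\omega=y/(20\kappa)=q^{-Y}$, so that $c\le Y\le c+3n+1$. Apply Lemma~\ref{lem:order} with $r=\lceil Y/19.9\rceil$. We obtain a ternary $P=\sum_i\pi_iX^i$ of degree $d$ and order $\nu\ge2400$, where
\begin{equation}\label{eq:omega}
q^{-19.9\nu}\le\omega\le q^{-19.6\nu}.
\end{equation}
Take $Q$ from Lemma~\ref{lem:pigeon} with $R=2\nu+1$. Since $\nu\le c+3n$, for large $C$ the numbers $d$, $\deg Q$ and $2\nu+2$ are all at most $\kappa$.

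Fix $x\in[1,q^8]$ and consider
\[
V(t)=\sum_{i=0}^d\pi_i\,\varphi(x+it\tau),\qquad 0\le t\le q^{0.52}.
\]
We look for an integer $t$ at which $|V(t)|$ is comparable to $\omega$.

\emph{Small values.} For complex $|\zeta|\le0.6h$, the function $s$ is analytic and $|s'(\zeta)|\le3/4$. Thus $|\varphi|\le2$ on the disc of radius $h/2$ about $x$, and Cauchy's estimate gives $|\varphi^{(k)}(x)|/k!\le2(2/h)^k$. Expanding about $x$,
\[
V(t)=\sum_{k\ge\nu}A_kt^k,\qquad A_k=\mu_k\tau^k\frac{\varphi^{(k)}(x)}{k!},\qquad \mu_k=\sum_i\pi_i\,i^k .
\]
As $|\mu_k|\le d^{k+1}$, we have $|A_k|\le(4d^2\tau/h)^k\le q^{-19.97k}$. Let $W(t)=\sum_{k=\nu}^{2\nu}A_kt^k$. By \eqref{eq:omega},
\begin{align}
|V(t)-W(t)|&\le q^{-38\nu}\le\omega/2 &&(0\le t\le q^{0.52}),\label{eq:tail}\\
|W(t)|&\le2q^{-19.96\nu}<\omega &&(0\le t\le\kappa).\label{eq:small}
\end{align}

\emph{A large value.} Put $k=\nu+1$. By the mean value theorem, $\varphi^{(\nu)}(x)=2s^{(k)}(x')$ for some $x'\in(x,x+2)$. The binomial series gives
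\[
s^{(k)}(x')=\sum_{2j\ge k}\binom{1/2}{j}\frac{(2j)!}{(2j-k)!}\,(x')^{2j-k}h^{1-2j}.
\]
In absolute value, each term is at most $(k+2)^2(x'/h)^2\le1/3$ times the preceding one. The first term has $2j-k\in\{0,1\}$. Its absolute value is at least $h^{-k}$, because $x'\ge1$ and $|\binom{1/2}{j}|(2j)!=(2j-1)!!\,(2j-3)!!\ge1$. It follows that $|\varphi^{(\nu)}(x)|\ge h^{-\nu-1}$. Since $\mu_\nu=\nu!\,P_{[\nu]}$ is a nonzero multiple of $\nu!$,
\[
|A_\nu|\ge\tau^\nu h^{-\nu-1}\ge q^{-20.02\nu}.
\]
Let $u=\lceil\sqrt q\,\rceil$, and interpolate $W(uX)$ at $X=0,1,\dots,2\nu$. The coefficients of the Lagrange basis polynomials have absolute value at most $(2\nu+1)!$. Hence
\[
|A_\nu|u^\nu\le(2\nu+1)\,(2\nu+1)!\max_{0\le j\le2\nu}|W(ju)|\le\kappa^{3\nu}\max_{0\le j\le2\nu}|W(ju)| .
\]
So some nonnegative integer $t\le2\nu u\le q^{0.52}$ has $|W(t)|\ge q^{-19.55\nu}\ge\omega$.

\emph{An intermediate value.} Let $t$ be the least nonnegative integer with $|W(t)|\ge\omega$. By \eqref{eq:small}, $t>\kappa\ge\deg Q$. The order of $Q$ exceeds $\deg W$, so the coefficients of $Q$ express $W(t)$ as a signed sum of some of $W(t-1),\dots,W(t-\deg Q)$. Therefore $|W(t)|\le\kappa\omega$, and \eqref{eq:tail} gives
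\[
\frac{y}{40\kappa}\le|V(t)|\le\frac y{10}.
\]
After changing all signs if necessary, we have a positive signed sum of this size. It is supported on a block of $dt+1\le q^{0.54}$ consecutive points of spacing $\tau$, starting at $x$.

Apply this to consecutive disjoint blocks of the progression, starting at $\xi$, and stop as soon as the total reaches $y$. At most $40\kappa+1$ blocks are needed, so they fit among the first $q$ points. The total is at most $1.1y$.
\end{proof}

\subsection{The construction}\label{sec:constr}

Fix $c$ and a large constant $C$ as in Proposition~\ref{prop:scales}, and let $q=n^C$. We freely use inequalities that hold for all large $q$. Set
\[
m=2q,\quad S=2q^2,\quad D=100S,\quad \sigma=q^4,\quad h=q^{24},\quad L=2h+\sigma+1,\quad G=3q^c,
\]
and let $E=4D+10(S-2)\le410S$. All coordinates will be multiples of $1/G$. The set $\alpha$ consists of \emph{zones} $0,\dots,m$ and two further segments.

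\begin{itemize}
\item \emph{Step 1: marks.} In zone $k$, let $x_0=(k+1)(2S+2)\sigma$ and define the marks $x_1,\dots,x_{2S}$ by
\[
x_i-x_{i-1}=\begin{cases}
\sigma-2D,& i=1\text{ or }i=2S,\\
\sigma,&2\le i\le S+1,\\
\sigma-10,&S+2\le i\le2S-1.
\end{cases}
\]
Thus $x_{2S}-x_0=2S\sigma-E$.

\item \emph{Step 2: gaps.} The zone is obtained from $[x_0,x_{2S}]$ by removing, for $1\le i\le2S-1$, a \emph{left gap} $(x_i-D,\,x_i-D+1)$ and a \emph{right gap} $(x_i,\,x_i+1)$. The left gap of $x_1$ is extended by one unit to the left, and the right gap of $x_{2S-1}$ by one unit to the right. In zone $0$ the left gaps are omitted.

\item \emph{Step 3: registers.} Some right gaps can be adjusted. \emph{Register} $(k,1)$ consists of the marks $x_2,\dots,x_{q^2+2}$ of zone $k$, and register $(k,2)$ of the marks $x_{S+2},\dots,x_{S+q^2+2}$. At the first mark $x_*$ of a register, the right gap becomes $(x_*,\,x_*+1+\eta)$, where the \emph{offset} $\eta$ is a multiple of $1/G$ with $|\eta|\le q^{-2}$. At each of the other $q^2$ marks it becomes $(x_i+r_i,\,x_i+r_i+1)$, where $r_i\in\{0,1\}$. The offset and these bits form the \emph{setting} of the register.

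\item \emph{Step 4: balancing.} Add a segment $e_1$ of length $\sigma-10-(m+1)E>0$ starting at $0$, and a segment $e_2$ of length $\sigma-10$ starting at $3\sigma$. Put
\[
M=(m+1)S+1,\qquad \Lambda=(m+1)\big(S(\sigma-1)-E\big)+\sigma-10,\qquad T=2hM+\Lambda .
\]
\end{itemize}

The whole instance lies in $[0,q^8/2]$. Since $0\le s(x)-h\le x^2/(2h)$, every tour in this range satisfies
\begin{equation}\label{eq:flat}
0\le\ell([a,b])-2h-(b-a)\le q^{-8}.
\end{equation}
Also, $0<\varphi(x)\le2q^{-16}$ at every mark.

The \emph{left cover} of a zone consists of the $2S$ tours into which its left gaps divide $[x_0,x_{2S}]$. The \emph{right cover} is defined in the same way from the right gaps. In either cover, tours number $2,\dots,S+1$ are called \emph{long}. The other tours, and also $e_2$, are called \emph{short}. Long tours have span in $[\sigma-3,\sigma+q^{-2}]$ and short tours have span at most $\sigma-9$. By \eqref{eq:flat}, all of them have length at most $L$, and so does $e_1$.

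For $z\in\{0,1\}^m$, the \emph{regular solution} $z$ uses the right cover in zone $0$ and in the zones with $z_k=1$, and the left cover elsewhere. Drone $1$ flies $e_1$ and the long tours, and drone $2$ flies the short tours. Each drone flies $M$ tours.

In a left cover, the spans of the long tours add up to $S(\sigma-1)$, and those of the short tours to $S(\sigma-1)-E$. In a right cover, these sums are reduced by the offsets of registers $(k,1)$ and $(k,2)$, respectively. They do not depend on the bits, because each mark of register $(k,d)$ separates two tours of drone $d$. Apart from the offsets, the spans of each drone thus add up to $\Lambda$. By \eqref{eq:flat}, both loads of a regular solution differ from $T$ by at most
\begin{equation}\label{eq:near}
(m+1)q^{-2}+Mq^{-8}\le1/10 .
\end{equation}

Write the load of drone $d$ in the regular solution $z$ as
\[
T+U_{0,d}+\sum_{k=1}^m z_kU_{k,d}.
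\]
We call $U_{k,d}$ the \emph{content} of register $(k,d)$. It depends only on the setting of that register. Indeed, moving a gap from $(x_i,x_i+1)$ to $(x_i+1,x_i+2)$ adds exactly $\varphi(x_i)$ to the total length of the two adjacent tours. Therefore
\begin{equation}\label{eq:content}
U_{k,d}=u_{k,d}+\sum_i r_i\varphi(x_i)-\psi(\eta),\qquad \psi(\eta)=\eta-s(x_*+1+\eta)+s(x_*+1).
\end{equation}
Here $u_{k,d}$ is the content at the zero setting, and $|u_{k,d}|\le Mq^{-8}\le q^{-4}$ by \eqref{eq:flat}. Also $\psi(0)=0$ and $1/2\le\psi'\le1$. A content is a rational number plus a signed sum of polynomially many square roots, so polynomially many of its digits can be computed in polynomial time.

\subsection{Main Theorem}

The reduction rests on two statements, proved in Section~\ref{sec:proofs}. The first says that only regular solutions matter.

\begin{statement}\label{st:rigid}
For all settings of the registers, some regular solution is optimal. Hence
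\[
\OPT=T+\min_{z\in\{0,1\}^m}\ \max_{d\in\{1,2\}}\Big(U_{0,d}+\sum_{k=1}^m z_kU_{k,d}\Big).
\]
\end{statement}

Given numbers $a_1,\dots,a_m,b,\rho$, let $\err(z)=|\sum_k a_kz_k-b|$. Suppose that every content is within $\delta$ of the following target:
\begin{equation}\label{eq:targets}
U_{0,1}\approx-b-\rho,\qquad U_{0,2}\approx b-\rho,\qquad U_{k,1}\approx a_k,\qquad U_{k,2}\approx-a_k\quad(k\ge1).
\end{equation}
Then Statement~\ref{st:rigid} gives
\begin{equation}\label{eq:test}
\Big|(\OPT-T)-\big(\min_z\err(z)-\rho\big)\Big|\le(m+1)\delta .
\end{equation}

The second statement says that an exponentially small $\delta$ can be achieved. Put
\[
y_j=(3/4)^jq^{-c}\qquad(0\le j\le3n),
\]
so that $2^{-2n}q^{-c}\le y_{3n}\le2^{-n}q^{-c}$. An \emph{oracle} is a procedure that receives an instance of our construction and answers yes or no. It must answer yes if $\OPT\le T-y_{3n}$ and no if $\OPT\ge T+y_{3n}$.

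\begin{statement}\label{st:tune}
Given an oracle, a register and a rational $a$ with $|a|\le q^{-3}$, one can find in polynomial time a setting whose content is within $y_{3n}$ of $a$.
\end{statement}

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. Problems~\ref{prob:cont} and~\ref{prob:dig} are NP-hard under polynomial-time Turing reductions, even when all data are integers written in unary and $\gamma\ge N^{-\varepsilon}$. The same holds for the task of finding an optimal solution.
\end{theorem}

\begin{proof}
Multiply all data of the construction by $Gq^{\lceil21/\varepsilon\rceil}$. This gives an integer instance of magnitude $N=n^{O(1)}$. Its slack is still $(\sigma+1)/L\ge q^{-21}\ge N^{-\varepsilon}$. Regular solutions use only endpoints of segments, so by Statement~\ref{st:rigid} the continuous and digitized optima coincide. An algorithm for either decision problem is therefore an oracle. An algorithm that finds an optimal solution also yields one, since we can evaluate the makespan of its output, in the original units, with error less than $y_{3n}$.

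Given the Subset Sum instance, let $\beta=2^{-n}q^{-5}$. Put $a_k=\beta w_k$ for $k\le n$ and $a_k=0$ for $k>n$, and let $b=\beta w$ and $\rho=\beta/2$. Use Statement~\ref{st:tune} to meet the targets \eqref{eq:targets} with $\delta=y_{3n}$. The minimum of $\err$ is $0$ for a yes-instance and at least $\beta$ for a no-instance. Since $(m+2)y_{3n}\le\beta/2$, inequality \eqref{eq:test} gives $\OPT\le T-y_{3n}$ in the first case and $\OPT\ge T+y_{3n}$ in the second. One more call to the oracle decides the instance.
\end{proof}

\begin{remark}
The theorem concerns exact distances. If all tour lengths are rounded to multiples of $1/N^{O(1)}$, the dynamic program mentioned in the introduction solves the digitized problem in time polynomial in $N$.
\end{remark}

\subsection{Proofs of Statement 1 and Statement 2}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Statement~\ref{st:rigid}}]
By \eqref{eq:near} and Remark~\ref{rem:trim}, it suffices to show that a trimmed solution of makespan at most $T+1/10$ is regular, up to renaming the drones.

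\emph{The number of tours.} Every tour has length at least $2h$, and $\Lambda+1<2h$. So each drone flies at most $M$ tours. Every tour has span at most $L-2h=\sigma+1$. The zones, $e_1$ and $e_2$ are at least $2\sigma$ apart, so no tour meets two of them. A zone has fewer than $4S$ gaps, each of width at most $2$. Its segments therefore have total length at least
\[
2S\sigma-E-8S>(2S-1)(\sigma+1),
\]
and it needs at least $2S$ tours. Altogether at least $2S(m+1)+2=2M$ tours are needed. Hence each drone flies exactly $M$ tours, each zone has exactly $2S$, and $e_1$ and $e_2$ are tours.

\emph{The positions of the cuts.} Let $[a_1,b_1],\dots,[a_{2S},b_{2S}]$ be the tours of a zone, and put $b_0=a_1=x_0$. Call $(b_i,a_{i+1})$ the $i$th \emph{cut}. We have $b_{2S}=x_{2S}$ and
\begin{equation}\label{eq:step}
b_i-b_{i-1}\le\sigma+3\qquad(1\le i\le 2S).
\end{equation}
Summing \eqref{eq:step} from either end of the zone gives $|b_i-x_i|\le E+6S<\sigma/4$. Thus the $i$th cut is empty or is a gap of the mark $x_i$.

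A cut at a left gap is never followed, even much later, by a cut at a right gap. If this happened for cuts $i<j$, then, as $D>26S$,
\[
b_j-b_i\ge x_j-x_i+D\ge(j-i)(\sigma-10)+D>(j-i)(\sigma+3),
\]
contrary to \eqref{eq:step}.

\emph{The choice of gaps.} Ignore the offsets for a moment. Each of the $2S-1$ cuts has width $0$ or $1$, with one extra unit if the first cut is a left gap and one extra unit if the last cut is a right gap. The two extra units cannot both occur. So the total width is an integer not exceeding $2S$. If it equals $2S$, then all cuts are gaps and one extra unit occurs. In that case all cuts are left gaps or all are right gaps.

Total width $2S$ in every zone corresponds to total span $2\Lambda$. If some zone used neither of its covers, the two loads would therefore add up to at least
\[
2T+1-2(m+1)q^{-2}>2T+1/5,
\]
where the subtracted term accounts for the offsets. This is impossible, so the tours are those of a regular solution.

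\emph{The assignment.} Call the drone that flies $e_1$ drone $1$. It flies $M-1$ other tours, and there are exactly $M-1$ long tours. If the assignment is not regular, it arises from the regular one by exchanging some long tours for equally many short ones. By \eqref{eq:flat}, each exchange raises the load of drone $2$ by more than $5$. By \eqref{eq:near}, that load would exceed $T+1/10$.
\end{proof}

We turn to Statement~\ref{st:tune}. Divide the $q^2$ marks of a register that carry bits into $q$ \emph{cells} of $q$ consecutive marks. The marks $\xi_1,\dots,\xi_q$ of a cell form an arithmetic progression with difference $\sigma$ or $\sigma-10$, so Proposition~\ref{prop:scales} applies to them. For $1\le j\le3n$, a \emph{weight} for the $j$th cell is a vector $p\in\{-1,0,1\}^q$ whose \emph{value} $\sum_i p_i\varphi(\xi_i)$ lies in $[y_j/2,\,5y_j/6]$.

We say that \emph{level $j$ is available} if weights are known for cells $1,\dots,j$ of every register. Level $0$ is available from the start.

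\begin{lemma}\label{lem:tune}
Suppose that level $j$ is available. Given a register and a rational $a$ with $|a|\le q^{-3}$, one can find in polynomial time a setting whose content $U$ satisfies $0\le a-U\le y_j$.
\end{lemma}

\begin{proof}
A cell with weight $p$ is \emph{off} if its bits equal $1$ exactly where $p_i=-1$, and \emph{on} if they equal $1$ exactly where $p_i=1$. By \eqref{eq:content}, switching it from off to on increases $U$ by the value of $p$.

Start with cells $1,\dots,j$ off and all other bits zero. At $\eta=0$ we have $|U|\le2q^{-4}$. As $\eta$ runs through its polynomially many values, $U$ decreases from above $2q^{-3}$ to below $-2q^{-3}$, in steps of at most $1/G=y_0/3$. So some $\eta$ gives $y_0/3\le a-U\le2y_0/3$. Numerical evaluation therefore finds an $\eta$ for which $0\le a-U\le y_0$ is certain.

Now treat the cells $l=1,\dots,j$ in order. Before step $l$ we have $0\le a-U\le y_{l-1}=4y_l/3$. Evaluating $U$ with error at most $y_l/12$ certifies one of the overlapping alternatives $a-U\le y_l$ and $a-U\ge5y_l/6$. Leave the cell off in the first case, and switch it on in the second. In both cases $0\le a-U\le y_l$ afterwards.
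\end{proof}

\begin{lemma}\label{lem:search}
Suppose that level $j$ is available, and let $\Delta=(m+2)y_j$. Let $a_1,\dots,a_m,b,\rho$ be rationals with
\[
\min_z\err(z)\le\rho\qquad\text{and}\qquad\sum_k|a_k|+|b|+\rho+2m\Delta\le q^{-3}.
\]
With an oracle, one can find in polynomial time a vector $z$ with $\err(z)\le\rho+2m\Delta$.
\end{lemma}

\begin{proof}
We fix the coordinates in order. Before step $k$, the values $z_1,\dots,z_{k-1}$ extend to a vector of error at most $\rho_k=\rho+2(k-1)\Delta$. Let $\rho^*$ be the least error of an extension with $z_k=0$.

In \eqref{eq:targets}, replace $b$ by $b-\sum_{l<k}a_lz_l$, replace $a_1,\dots,a_k$ by $0$, and replace $\rho$ by $\rho_k+\Delta$. Lemma~\ref{lem:tune} meets these targets with $\delta=y_j$. By \eqref{eq:test} and $y_j\ge y_{3n}$, the oracle answers yes if $\rho^*\le\rho_k$, and no if $\rho^*\ge\rho_k+2\Delta$.

If it answers yes, then $\rho^*<\rho_{k+1}$ and we set $z_k=0$. If it answers no, then $\rho^*>\rho_k$. The promised extension must then have $z_k=1$, and we choose this value.
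\end{proof}

Finding the next weight is itself an approximate subset sum problem, and it seems to require more precision than is available. However, its numbers $\varphi(\xi_i)$ are at most $2q^{-16}$, while a register can hold numbers up to $q^{-3}$. We can therefore magnify the problem before encoding it.

\begin{lemma}\label{lem:next}
If level $j<3n$ is available, then with an oracle one can make level $j+1$ available in time polynomial in $n$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_q$ be the marks of cell $j+1$ of some register, and let $y=2y_{j+1}/3=y_j/2$. For $1\le i\le q$, compute a rational $a_i$ within $y_j$ of $q^{10}\varphi(\xi_i)$, and put $a_{q+i}=-a_i$. Let
\[
b=q^{10}y,\qquad \rho=q^{10}y/10+qy_j .
\]
A vector $z\in\{0,1\}^m$ defines $p_i=z_i-z_{q+i}$, and every $p\in\{-1,0,1\}^q$ arises in this way. The sum $\sum_k a_kz_k$ differs from $q^{10}\sum_i p_i\varphi(\xi_i)$ by at most $qy_j$. Proposition~\ref{prop:scales} therefore gives $\min_z\err(z)\le\rho$.

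The other hypothesis of Lemma~\ref{lem:search} also holds, because $\sum_k|a_k|\le6q^{-5}$ and $|b|+\rho+2m\Delta\le q^{10}y_j\le q^{-4}$. That lemma returns a vector $z$ whose $p$ satisfies
\[
\Big|\sum_i p_i\varphi(\xi_i)-y\Big|\le\frac y{10}+\frac{\big(2q+2m(m+2)\big)y_j}{q^{10}}\le\frac y4 .
\]
Since $[3y/4,5y/4]=[y_{j+1}/2,\,5y_{j+1}/6]$, the vector $p$ is a weight. Repeat this for each of the $2(m+1)$ registers.
\end{proof}

\begin{proof}[\textbf{Proof of Statement~\ref{st:tune}}]
Apply Lemma~\ref{lem:next} for $j=0,\dots,3n-1$, storing the weights as they are found. The parameters of the construction stay fixed throughout, so each round takes polynomial time. Then apply Lemma~\ref{lem:tune} with $j=3n$.
\end{proof}

\section{An exact algorithm}\label{sec:alg}

In our hard instances, most of the battery is spent on reaching the line and returning. We now show that this feature is necessary, under standard assumptions. The reason is that larger slack forces the number of tours to be small.

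\begin{lemma}\label{lem:few}
Consider a rational instance of magnitude $N$ and slack $\gamma$ that has a solution. Let $\bar x=\max_{x\in\alpha}|x|$. Then $[-\bar x,\bar x]$ can be divided into $O(\gamma^{-1/2}\log N)$ intervals, each of which is a tour of length at most $L$.
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{L^2/4-h^2}$, so that $s(\lambda)=L/2$. In a trimmed solution, a tour of positive span contains $\bar x$ or $-\bar x$. Hence $2s(\bar x)<L$ and $\bar x<\lambda$. The positive rational $\lambda^2-\bar x^2$ has denominator at most $4N^6$, and $\lambda+\bar x\le L\le N$. Therefore $\lambda-\bar x\ge1/(4N^7)$.

We have $(2\lambda/L)^2=1-(1-\gamma)^2\ge\gamma$. For $0\le b<\lambda$, it follows that
\[
L-2s(b)=\frac{2(\lambda^2-b^2)}{L/2+s(b)}\ge\frac{2\lambda}{L}(\lambda-b)\ge\sqrt\gamma\,(\lambda-b).
\]
So the tour $[a,b]$ with $a=\max\{0,\,b-\sqrt\gamma(\lambda-b)\}$ has length at most $2s(b)+b-a\le L$. Start with $b=\bar x$ and repeat with $a$ in place of $b$. Until the origin is reached, each step multiplies $\lambda-b$ by $1+\sqrt\gamma$. This takes $O(\gamma^{-1/2}\log N)$ steps. The negative half is symmetric.
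\end{proof}

We use the following consequence of Renegar's theorem \cite[Theorem~1.1]{renegar}. An existential sentence over the reals with $v$ variables, built from $p$ polynomial inequalities of degree at most two with rational coefficients, can be decided in $(2p)^{O(v)}$ bit operations times a polynomial in its length.

\begin{theorem}\label{thm:alg}
Problem~\ref{prob:cont} for rational data and Problem~\ref{prob:dig} can be decided in $N^{O(\gamma^{-1/2}\log N)}$ bit operations.
\end{theorem}

\begin{proof}
Suppose that a solution of makespan at most $T$ exists, and take a trimmed one with the fewest tours. Let $K$ be the number of intervals in Lemma~\ref{lem:few}. No drone has two tours inside the same interval. Otherwise we could replace them by their convex hull, whose length is at most $L$ and, by the triangle inequality, at most the sum of their lengths. At most $K-1$ further tours have a division point in their interior. Thus there are at most $3K$ tours.

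Enumerate the number $r=O(\gamma^{-1/2}\log N)$ of tours and their $2^r$ assignments to the drones. For each choice, introduce real variables for the ordered endpoints $a_i,b_i$ and for the distances $s(a_i),s(b_i)$. The distances are determined by quadratic equations and sign conditions. The range and deadline constraints are then linear. Coverage says that $a_1=\min\alpha$, that $b_r=\max\alpha$, and that each $(b_i,a_{i+1})$ is empty or a gap. In the digitized case we also require each endpoint to equal a waypoint.

There are $O(N^2)$ segments, and $\gamma\ge N^{-2}$ gives $r\le N^{O(1)}$. The sentence therefore has $4r$ variables and length $N^{O(1)}$, and it can be decided in time $N^{O(r)}$.
\end{proof}

Recall that ETH asserts that 3-SAT with $v$ variables cannot be solved in time $O(2^{\delta v})$ for some $\delta>0$~\cite{ip}.

\begin{corollary}
Assume ETH, and consider either decision problem on integer instances written in unary.
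\begin{itemize}
\item[a)] For some $\varepsilon_0>0$, it cannot be solved in time $2^{O(N^{\varepsilon_0})}$.
\item[b)] If $\gamma_0(N)=N^{-o(1)}$, its restriction to $\gamma\ge\gamma_0(N)$ is not NP-hard under polynomial-time Turing reductions.
\end{itemize}
\end{corollary}

\begin{proof}
A polynomial-time reduction from 3-SAT with $v$ variables asks polynomially many queries, each of magnitude $v^{O(1)}$. With Theorem~\ref{thm:main}, this gives a). In b), Theorem~\ref{thm:alg} answers each query in time $2^{v^{o(1)}}$.
\end{proof}

\begin{remark}\label{rem:source}
The equations defining the construction in \cite[Section~4.2]{source} use $h=L/3$, so $\gamma=1/3$. That construction has $2n$ segments, no two of which are met by one tour \cite[Lemma~4.10]{source}. By Lemma~\ref{lem:few}, any rational instance that has a solution and these two properties has magnitude $2^{\Omega(n)}$. Moreover, Theorem~\ref{thm:alg} decides all rational instances with $h=L/3$ in time $N^{O(\log N)}$. They cannot be strongly NP-hard unless all of NP can be solved in quasi-polynomial time.
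\end{remark}

\section{Conclusions and future research}\label{sec:concl}

Unless P${}={}$NP, the exact two-drone inspection problem has no pseudo-polynomial algorithm for integer data, and digitizing the segments does not make it polynomial. The lower bound holds for slack at least $N^{-\varepsilon}$, for every fixed $\varepsilon>0$. Under ETH it does not extend to slack $N^{-o(1)}$. The exponents in the reduction are very large, and the result does not limit approximation to a fixed accuracy.

Our reduction is adaptive only because it has to find the weights. The same weights serve all Subset Sum instances of a given size, so a polynomial-time construction of them would give a many-one reduction. We leave this open. We also do not know whether the time $N^{O(\log N)}$ for constant slack can be made polynomial. Finally, our instances need the freedom to choose the tours. It would be interesting to decide whether merely distributing a given set of tours with small integer endpoints between two drones is already hard.

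\begin{thebibliography}{99}

\bibitem{balaji} N.~Balaji and S.~Datta. USSR is in P/poly. arXiv:2310.19335, 2023.

\bibitem{bereg} S.~Bereg, J.-M.~D\'iaz-B\'a\~nez, A.~Kasiuk, M.-A.~P\'erez-Cuti\~no and F.~Rodr\'iguez. Covering segments on a line with drones. \emph{XX Spanish Meeting on Computational Geometry}, 2023.

\bibitem{bloch} A.~Bloch and G.~P\'olya. On the roots of certain algebraic equations. \emph{Proc. London Math. Soc.} 33, 1932.

\bibitem{bek} P.~Borwein, T.~Erd\'elyi and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79, 1999.

\bibitem{campbell} J.~F.~Campbell, \'A.~Corber\'an, I.~Plana and J.~M.~Sanchis. Drone arc routing problems. \emph{Networks} 72, 2018.

\bibitem{source} J.-M.~D\'iaz-B\'a\~nez, J.-M.~Higes, A.~Kasiuk and I.~Ventura. Optimizing line segment inspection with limited-range drones. arXiv:2605.15765, 2026.

\bibitem{ggg} V.~Gandikota, B.~Ghazi and E.~Grigorescu. NP-hardness of Reed--Solomon decoding, and the Prouhet--Tarry--Escott problem. \emph{SIAM J. Comput.} 47, 2018.

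\bibitem{gj} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{hua} L.-K.~Hua. On Tarry's problem. \emph{Quart. J. Math.} 9, 1938.

\bibitem{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62, 2001.

\bibitem{iw} R.~Impagliazzo and A.~Wigderson. Randomness vs time: derandomization under a uniform assumption. \emph{J. Comput. System Sci.} 63, 2001.

\bibitem{iyer} S.~Iyer. Distribution of sums of square roots modulo 1. arXiv:2404.01069, 2024.

\bibitem{korsky} S.~Korsky. Inhomogeneous approximation by sums of roots. arXiv:2605.27233, 2026.

\bibitem{qian} J.~Qian and C.~A.~Wang. How much precision is needed to compare two sums of square roots of integers? \emph{Inform. Process. Lett.} 100, 2006.

\bibitem{renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. \emph{J. Symbolic Comput.} 13, 1992.

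\bibitem{stein} S.~Steinerberger. Sums of square roots that are close to an integer. arXiv:2401.10152, 2024.

\bibitem{wojtczak} D.~Wojtczak. On strong NP-completeness of rational problems. arXiv:1802.09465, 2018.

\end{thebibliography}
\end{document}
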